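# The Critical Learning Rate of Policy Gradient on Every Stochastic Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $k$-armed instance with a unique best arm, we identify up to logarithmic factors the best constant learning rate of the softmax policy gradient diffusion. It is $\eta_\star=\Delta^2/\Gamma$, where $\Delta$ is the minimum gap and $\Gamma$ is essentially the geometric mean of the smaller half of the gaps. At horizon $n$ the regret is $O(k\log(n)/\eta)$ whenever $\eta=O(\eta_\star/\min(k,\log n))$. Conversely, on every instance and for every $\eta\le1$, the regret is $\tilde\Omega(\min(n\Delta,k\Gamma/\Delta^2))$. The upper bound also holds in discrete time when $\eta=O(\eta_\star/\log n)$.

## 1 Introduction

Lattimore (2026a) proved that policy gradient has regret $O(k\log(k)\log(n)/\eta)$ if the learning rate $\eta$ is at most of order $\Delta_{\min}^2/(\Delta_{\max}\log n)$. He also gave a family of instances on which the square is needed. This leaves open which instances need so small a learning rate. We show that the answer depends on the whole list of gaps, and that the largest gap is almost irrelevant. The proofs use coordinates in which the arms interact only through one common term.

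**Basic notation.** The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$ and $\mathbf 1=\sum_ae_a$. The letters $c,C$ denote small and large positive absolute constants, which may change between occurrences. The quadratic variation of $N$ is $\langle N\rangle$. Tildes hide powers of $\log n$.

**Bandit notation.** There are $k\ge2$ arms with means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_k\ge0$ and variances $\Sigma=\operatorname{diag}(\sigma^2)\preceq\mathrm{Id}$. The horizon is $n\ge\max(3,k)$. Put $\Delta_a=\mu_1-\mu_a$ and $\Delta=\Delta_2$. The policy is $\pi_{t,a}\propto\exp(\theta_{t,a})$, and $\theta$ starts at zero. In continuous time,
$$d\theta_t=\eta(\mathrm{Id}-\pi_t\mathbf 1^\top)\left[\operatorname{diag}(\pi_t)\mu\,dt+\operatorname{diag}(\sqrt{\pi_t})\Sigma^{1/2}dB_t\right],$$
where $B$ is a standard Brownian motion in $\mathbb R^k$. The regret is $\mathrm{Reg}_n=\int_0^nR_t\,dt$ with $R_t=\sum_a\pi_{t,a}\Delta_a$.

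In discrete time the learner draws $A_t\sim\pi_t$, receives $Y_t\in[0,1]$ with mean $\mu_{A_t}$, and sets $\theta_{t+1}=\theta_t+\eta(e_{A_t}-\pi_t)Y_t$. The expected regret is then $\mathbb E\sum_{t\le n}R_t$. Time is continuous unless stated otherwise.

**Contribution.** Let $\gamma_a=\Delta+\Delta_a$ and define
$$\Gamma=\int_0^\infty\prod_{a=1}^k\Big(1+\frac y{\gamma_a}\Big)^{-2/k}dy,\qquad \eta_\star=\frac{\Delta^2}\Gamma,\qquad \Lambda=\sum_{a=1}^k\log\frac{\gamma_a}\Delta,\qquad m=\min(k,2\log n).$$
We always have $\Delta\le\Gamma\le2\Delta_k$. Our results are as follows.

- If $\eta\le c\eta_\star/m$, then the regret is $O((\Lambda+\log n)/\eta)$, and also $O(k\log(n)/\eta)$ (Theorem 5). The same holds in discrete time if $\eta\le c\eta_\star/\log n$ (Theorem 6).
- With unit variances, this is sharp up to logarithmic factors on *every* instance (Theorem 11 and Corollary 12). Optimally tuned policy gradient has regret $\tilde\Theta(k\Gamma/\Delta^2)$ as soon as $n\Delta\ge k\Gamma/\Delta^2$.

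The table gives some examples with $\Delta_k=1$. In each of them the condition of Lattimore (2026a) is $\eta\le c\Delta^2/\log n$.

| Instance | Order of $\eta_\star$ |
|---|---|
| Three arms | $\Delta$ |
| Two thirds of the gaps are at most $2\Delta$ | $\Delta$ |
| Gaps geometrically spaced in $[\Delta,1]$, with $k\ge\log(1/\Delta)$ | $\Delta^{5/4}$, up to a logarithm |
| Gaps $(0,\Delta,1,\dots,1)$, with $k\ge5$ | $\Delta^{2-4/k}$ |

**Related work.** The noiseless algorithm was analysed by Mei et al. (2020) and Walton (2020). Mei et al. (2023, 2024) proved almost sure convergence with noise. Baudry et al. (2025) treated two arms and equal gaps, and showed that asymptotically logarithmic regret can require $\eta=O(1/k)$.

The closest work is Lattimore (2026a), whose upper bound was carried to discrete time by Lattimore (2026b). Jia and Ouyang (2026) obtained logarithmic regret for the diffusion under the horizon-free condition $\eta<2\Delta/k$ (for unit variances), together with a discrete analogue. Their diffusion bound has an additive term of order at least $\eta^{-1}(1+\Delta_k/\Delta)^{k-1}$. We show that no exponential term is present below $c\eta_\star/m$, and that one appears above $\eta_\star$.

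Several ideas are borrowed. The process $e^{-\theta_{t,a}}$ is used by Lattimore (2026a) and Jia and Ouyang (2026) to bound the logits from below. The potential in Lemma 8 is that of Jia and Ouyang, with their common weight replaced by arm-dependent weights. Separating $(1-\pi_1)R$ from the regret follows Baudry et al. (2025). The failure mechanism in Section 4 was discovered by Lattimore (2026a) on the last instance in the table.

## 2 Policy gradient on an intrinsic clock

We omit time indices where possible. Write
$$p=1-\pi_1,\qquad \rho=\eta/\eta_\star,\qquad F=F(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top.$$
Note that $\Delta p\le R\le p$ and $\eta/\Delta\le\rho$. The drift of $\theta_a$ is $\eta(F\mu)_a=\eta\pi_a(R-\Delta_a)$. The covariance rate of $\theta$ is at most $\eta^2F$, with equality if $\Sigma=\mathrm{Id}$. We denote the generator by $\mathcal L$.

We use two standard facts about a continuous local martingale $N$ started at zero (Revuz and Yor, 1999). First, $N=W(\langle N\rangle)$ for a Brownian motion $W$, possibly on a larger probability space. Second, for $\lambda>0$ and $\ell\ge0$,
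$$\mathbb P\big(\exists t:\ N_t>\ell/\lambda+\lambda\langle N\rangle_t/2\big)\le e^{-\ell}.\tag1$$

**Elementary properties.** Let $H$ be the geometric mean of $\gamma_1,\dots,\gamma_{\lceil k/2\rceil}$, where the last entry has half weight if $k$ is odd. The first lemma is proved in Appendix A.

**Lemma 1 (effective gap).**

(a) $\Delta\le\Gamma\le2\Delta_k$ and $\Gamma\le3\gamma_{\lceil2k/3\rceil}$.

(b) $H/4\le\Gamma\le2H(1+\log(\gamma_k/H))$.

(c) If $k\ge5$, then $\Gamma\le10\Delta^{4/k}\Delta_k^{1-4/k}$.

Now define
$$x_a=e^{-\theta_a},\qquad Z=\sum_ae^{\theta_a},\qquad u(t)=\eta\int_0^t\frac{dt'}{Z_{t'}}.$$
Since $\mathbf 1^\top d\theta=0$, we have $\prod_ax_a=1$, and hence $Z\ge k$. Also $x_a\pi_a=1/Z$. Let $t(u)$ be the inverse of the clock $u(t)$. An argument in parentheses, as in $x_a(u)$, means evaluation at time $t(u)$. For any weights $w_a$,
$$\int_0^{t(U)}\sum_aw_a\pi_{t,a}\,dt=\frac1\eta\int_0^U\sum_a\frac{w_a}{x_a(u)}\,du.\tag2$$

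**Lemma 2 (decoupling).** Almost surely $u(\infty)=\infty$. There is a process $X$, the same for all arms, such that
$$x_a(u)=X(u)+\Delta_au+D_a(u),\qquad 0\le D_a(u)-M_a(u)\le\eta u/2,$$
where the $M_a$ are orthogonal continuous local martingales with $M_a(0)=0$ and $d\langle M_a\rangle=\eta\sigma_a^2x_a\,du$.

*Proof.* By Itô's formula and $x_a\pi_a=1/Z$,
$$dx_a=\Big[-R\,du+\frac\eta Z\sum_b\sigma_b\sqrt{\pi_b}\,dB_b\Big]+\Delta_a\,du-\eta x_a\sigma_a\sqrt{\pi_a}\,dB_a+\frac{x_a}2d\langle\theta_a\rangle.$$
Take the bracket as $dX$, with $X(0)=1$, and the third term as $dM_a$. The last term lies between $0$ and $\eta^2x_a\pi_a\,dt/2=\eta\,du/2$.

On $\{u(\infty)<\infty\}$ the drift of $x_a$ has finite total variation. Its local martingale part is then bounded below, and so converges. Hence every $x_a$ has a finite limit, and the limits are positive because their product is one. Thus $Z$ is bounded, which contradicts $u(\infty)<\infty$. ∎

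Without noise, $X(u)$ would be the unique positive solution $\xi(u)$ of
$$\prod_a(\xi(u)+\Delta_au)=1.$$
The function $\xi$ decreases from $\xi(0)=1$. Let $J(u)=\int_0^u\xi$ and $u_\star=(\prod_a\gamma_a)^{-1/k}\ge1/2$. The next lemma explains where $\Gamma$ comes from.

**Lemma 3.** We have $\xi(u_\star)=\Delta u_\star$, and $\xi(u)+\Delta u\ge\Delta u_\star$ for all $u$. Moreover,
$$J(u_\star)=\tfrac12(\Delta+\Gamma)u_\star^2,\qquad 0\le J(u)-J(u_\star)\le\Delta u_\star(u-u_\star)\quad\text{for }u\ge u_\star.$$

*Proof.* The first identity follows by substitution. The inequalities follow from monotonicity of $\xi$. For the remaining identity put $y=\xi(u)/u-\Delta$, which decreases from $\infty$ to $0$ on $(0,u_\star]$. The equation for $\xi$ becomes $u^2=u_\star^2\prod_a(1+y/\gamma_a)^{-2/k}$. Integrating by parts,
$$J(u_\star)=\int_0^{u_\star}(\Delta+y)\,d(u^2/2)=\frac{\Delta u_\star^2}2+\frac12\int_0^\infty u^2\,dy=\frac{(\Delta+\Gamma)u_\star^2}2.\qquad∎$$

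Given $\epsilon\in(0,1/4]$, we measure the noise by
$$S(u)=\sup_{v\le u}\max_a\big(|D_a(v)|-\epsilon\Delta_av\big)\ge0.$$

**Lemma 4 (stability).** For all $a$ and $u$,
$$\xi((1+\epsilon)u)+(1-\epsilon)\Delta_au-2S(u)\le x_a(u)\le\xi((1-\epsilon)u)+(1+\epsilon)\Delta_au+2S(u).\tag3$$
For any $U>0$ and $\ell\ge1$, with probability at least $1-6ke^{-\ell}$,
$$S(U)\le4\sqrt{\eta J(U)\ell}+\eta U\ell/\epsilon.\tag4$$

*Proof.* By definition,
$$X-S+(1-\epsilon)\Delta_au\le x_a\le X+S+(1+\epsilon)\Delta_au.$$
If $X-S>\xi((1-\epsilon)u)$, then $\prod_ax_a>1$. If $X+S<\xi((1+\epsilon)u)$, then $\prod_ax_a<1$. Both are impossible, which gives (3).

Fix $0<\beta\le\epsilon/U$ and apply (1) to each $\pm M_a$ with $\lambda=2\beta/\eta$. With probability at least $1-2ke^{1-\ell}$, for all $a$ and $u\le U$,
$$|D_a(u)|\le\frac{\eta(\ell-1)}{2\beta}+\frac{\eta U}2+\beta\int_0^ux_a\le\frac{\eta\ell}{2\beta}+\beta\big(2J(U)+\Delta_au^2+2US(U)\big),$$
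where the last step uses (3). Since $\beta U\le\epsilon\le1/4$, rearranging gives $S(U)\le\eta\ell/\beta+4\beta J(U)$. Choose $\beta=\min\big(\epsilon/U,\sqrt{\eta\ell/(4J(U))}\big)$. ∎

## 3 Upper bounds

**Theorem 5.**

(a) If $\eta\le c\eta_\star/m$, then
$$\mathbb E[\mathrm{Reg}_n]\le\frac{C(\Lambda+\log n)}\eta.$$

(b) If $\eta\le\Delta/(10k)$, then
$$\mathbb E[\mathrm{Reg}_n]\le\frac{C\log n}\eta+\frac\Lambda\eta\Big(C+\frac{Ck\eta}{\eta_\star}\Big)^{k/2}.$$

**Theorem 6.** In discrete time, the bound in Theorem 5(a) holds if $\eta\le c\eta_\star/\log n$.

Under the conditions of Theorem 5(a) or Theorem 6, the regret is $O(k\log(n)/\eta)$. Indeed, if $\Delta\ge1/n$, then $\Lambda\le k\log(2n)$. Otherwise $\eta\le\Delta<1/n$, and the regret is at most $n\le1/\eta$.

Theorem 6 is proved in Appendix D. Theorem 5 needs four lemmas. The first two are drift calculations, given in Appendix B.

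**Lemma 7.** Let $\eta\le\Delta/5$ and $V=\log(\pi_1/p)$. Then $\mathcal Le^{-V}\le0$ whenever $p\le1/4$. For every stopping time $\tau\le n$,
$$\mathbb E[\mathrm{Reg}_\tau]\le\frac2\eta\log(2+4\eta n)+6\,\mathbb E\int_0^\tau p_tR_t\,dt.$$

**Lemma 8.** Let $w_a=2\Delta_a/\Delta$ and $\Phi=\prod_{a\ge2}(1+w_a\pi_a/\pi_1)$. If $\eta\le\Delta/(10k)$, then $\mathcal L\Phi\le-\eta pR/2$.

At initialisation $\Phi$ is exponentially large, so we apply Lemma 8 only after the clock has passed $u_\star$. The next lemma shows that $\Phi$ is then close to one on typical paths. For the rest of this section $\epsilon=1/4$.

**Lemma 9.** If $S(u)\le\Delta u_\star/16$, then $x_a(u)\ge(\Delta u_\star+\Delta_au)/4$ for all $a\ge2$. If also $u\ge64u_\star$, then
$$\sum_{a\ge2}w_a\frac{\pi_a(u)}{\pi_1(u)}\le k8^{-k}\le\frac1{32}.$$

*Proof.* Lemma 3 gives $\xi(5u/4)+\Delta u/2\ge\frac25\Delta u_\star$. By (3), $x_a\ge(\frac25-\frac18)\Delta u_\star+\Delta_au/4$, which proves the first claim.

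For $u\ge64u_\star$ it follows that $x_a\ge16\Delta_au_\star\ge8\gamma_au_\star$. Hence $x_1=\prod_{a\ge2}x_a^{-1}\le8^{1-k}\Delta u_\star$, and $w_a\pi_a/\pi_1=w_ax_1/x_a\le8^{-k}$. ∎

The remaining paths are controlled by a second moment.

**Lemma 10.** Let $\eta\le\Delta/(10k)$ and $U=Ku_\star$ with $K\ge\max(2,\sqrt{k\rho})$. Then $\Psi=\eta\,\mathrm{Reg}_{t(U)}+2\Phi(U)$ satisfies $\mathbb E[\Psi^2]^{1/2}\le\Lambda(CK)^k$.

*Proof.* For $u\le U$ put
$$v=3u/4,\qquad\zeta_a=\xi(v)+\Delta_av+\Delta U,\qquad T=2+\frac{2S(U)}{\Delta U}.$$
By (3), $x_a(u)\le T\zeta_a$. If $v\le u_\star$, then $\Delta U\le K\xi(v)$, so $\zeta_a\le2K(\xi(v)+\Delta_av)$. If $v\ge u_\star$, then $\zeta_a\le2\gamma_aU$. In both cases $\prod_a\zeta_a\le(2K)^k$. Therefore
$$\frac1{x_a}=\prod_{b\ne a}x_b\le\frac{(2KT)^k}{\Delta U+3\Delta_au/4},$$
and (2) gives $\eta\,\mathrm{Reg}_{t(U)}\le\frac43\Lambda(2KT)^k$. At $u=U$ we have $x_a\le2T\gamma_aU$, so
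$$\Phi(U)=x_1\prod_{a\ge2}(x_a+w_ax_1)\le(6KT)^k.$$

Since $\Lambda\ge\log2$, it remains to show that $\mathbb E[T^{2k}]\le C^k$. By Lemma 3,
$$\frac{\eta J(U)}{(\Delta U)^2}\le\frac\rho{K^2}+\frac\eta\Delta\le\frac2k.$$
By (4), with probability at least $1-6ke^{-\ell}$ we have $T\le C(1+\ell/(4k))$, and hence $T^{2k}\le C^{2k}e^{\ell/2}$. Integrating this tail bound finishes the proof. ∎

*Proof of Theorem 5.* Under the conditions of Lemma 10, Lemma 8 and localisation give $\mathbb E\int_{t(U)}^\infty pR\,dt\le2\mathbb E[\Phi(U)]/\eta$. By Lemma 7,
$$\mathbb E[\mathrm{Reg}_n]\le\frac{2\log(2+4\eta n)+6\mathbb E[\Psi]}\eta.\tag5$$
Part (b) follows from Lemma 10 with $K=\max(2,\sqrt{k\rho})$.

For part (a), let $U=64u_\star$ and $E=\{S(U)<\Delta u_\star/16\}$. Since $J(U)\le64\Gamma u_\star^2$, the right side of (4) is at most $\Delta u_\star(32\sqrt{\rho\ell}+256\rho\ell)$. Take $\ell=c_0/\rho$ for a small absolute constant $c_0$. As $\rho\le c/m$,
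$$\mathbb P(E^c)\le6k\exp(-c_0m/c).\tag6$$
By (2) and Lemma 9, whenever $u\le U$ and $S(u)\le\Delta u_\star/16$,
$$\mathrm{Reg}_{t(u)}\le\frac4\eta\sum_a\log\Big(1+\frac{64\Delta_a}\Delta\Big)\le\frac{C\Lambda}\eta.\tag7$$

*Case $k\le2\log n$.* Here $m=k$, so Lemma 10 applies with $K=64$. On $E$, Lemma 9 gives $\Phi(U)\le2$, and so $\Psi\le C\Lambda$. By Cauchy–Schwarz and (6),
$$\mathbb E[\Psi\mathbf 1_{E^c}]\le\Lambda C^k\,\mathbb P(E^c)^{1/2}\le\Lambda$$
when $c$ is small enough. Now use (5).

*Case $k>2\log n$.* Let $\tau$ be the earliest of the following times:

- the horizon $n$;
- the first $t\le t(U)$ with $S(u(t))=\Delta u_\star/16$;
- the first $t\ge t(U)$ with $p_t\ge1/12$.

By (7), $6\int_0^\tau pR\,dt\le C\Lambda/\eta+\mathrm{Reg}_\tau/2$. Lemma 7 then gives $\mathbb E[\mathrm{Reg}_\tau]\le C(\Lambda+\log n)/\eta$.

On $E$, Lemma 9 gives $e^{-V(U)}\le k8^{-k}/2$. By Lemma 7 and the supermartingale maximal inequality, $e^{-V}$ later reaches $1/11$ with conditional probability at most $6k8^{-k}\le6e^{-k}\le6/n$. For small $c$, (6) is also at most $6/n$. Hence $\mathbb P(\tau<n)\le12/n$ and $\mathbb E[\mathrm{Reg}_n]\le\mathbb E[\mathrm{Reg}_\tau]+12$. ∎

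## 4 Lower bounds

Throughout this section $\Sigma=\mathrm{Id}$ and $\eta\le1$. The mean vector is arbitrary.

**Lower bound mechanism.** We begin with the intuition. By clock time $u_\star$, the difference $x_2-x_1$ has accumulated drift $\Delta u_\star$ and noise of size $s=\sqrt{\eta\Gamma}\,u_\star$. The noise is the larger of the two exactly when $\eta>\eta_\star$. In that case the best arm falls behind with constant probability, and the drift needs clock time $s/\Delta$ to repair the damage.

Meanwhile all coordinates but the smallest keep growing. Since their product is one, the smallest becomes tiny and the clock almost stops. To make this rigorous we must show that many arms cannot share the lead.

**Theorem 11.**

(a) Let $\bar\Delta=\Delta+m^9\eta$. If $\eta\Gamma\ge C\bar\Delta^2$, then
$$\mathbb E[\mathrm{Reg}_n]\ge c\min\Big\{n\Delta,\ \frac1\eta\Big(\frac{\eta\Gamma}{C\bar\Delta^2}\Big)^{m/2}\Big\}.$$

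(b) If $\eta\ge C\Delta\log(k)\log(n)$, then $\mathbb E[\mathrm{Reg}_n]\ge cn\Delta$.

(c) For every $\eta$,
$$\mathbb E[\mathrm{Reg}_n]\ge c\min\Big\{n\Delta,\ \frac k{\eta(1+\eta/\Delta)}\Big\}.$$

When $\eta\le\Delta/m^9$, the second term in (a) is at least $\eta^{-1}(c\eta/\eta_\star)^{m/2}$. For $k\le2\log n$ this has the same exponent as Theorem 5(b). For $k\ge2\log n$ it gives linear regret throughout $C\eta_\star\le\eta\le\Delta/m^9$.

**Corollary 12.** On every instance,
$$\frac c{\log^{24}n}\min\Big\{n\Delta,\frac{k\Gamma}{\Delta^2}\Big\}\le\inf_{0<\eta\le1}\mathbb E[\mathrm{Reg}_n]\le\frac{Ck\Gamma\log^2n}{\Delta^2}.$$
If $k\ge2\log n$, then $\mathbb E[\mathrm{Reg}_n]\ge cn\Delta$ for all $\eta\in[C\eta_\star\log^{22}n,\,1]$.

*Proof.* The upper bound is Theorem 5(a) with $\eta=c\eta_\star/m$. For the lower bounds, Theorem 11(b) lets us assume $\eta\le C\Delta\log^2n$, so that $\bar\Delta\le C\Delta\log^{11}n$. Choose $\eta_1=C\eta_\star\log^{22}n$ so that the base of the power in Theorem 11(a) is at least $e\eta/\eta_1$.

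If $\eta\ge\eta_1$, the second term there is at least $e^{m/2}/\eta_1\ge k/\eta_1$, because $m\ge2$. It is at least $n$ when $m=2\log n$. If $\eta<\eta_1$, use Theorem 11(c). ∎

Parts (b) and (c) of Theorem 11 are proved in Appendix C.

*Proof of Theorem 11(a).* Let $\kappa$ be a sufficiently small absolute constant. The other constants introduced in this proof do not depend on $\kappa$. Set
$$s=\sqrt{\eta\Gamma}\,u_\star,\qquad U=\kappa s/\bar\Delta,\qquad\epsilon=\kappa m^{-8}.$$
Then
$$\Delta U\le\kappa s,\qquad\eta U\le\epsilon s/m,\qquad U/u_\star=\kappa\sqrt{\eta\Gamma}/\bar\Delta.\tag8$$
The constant $C$ in the statement is chosen after $\kappa$. We may therefore assume that $U/u_\star$ exceeds any given absolute constant, and in particular that $U\ge2u_\star$.

**Step 1: Quadratic variations.** Write $M_1-M_2=W(q(u))$ with $q=\langle M_1\rangle+\langle M_2\rangle$, and let
$$E_1=\{W\ge-s\text{ on }[0,s^2/2]\ \text{ and }\ W\ge s\text{ on }[s^2/2,3s^2]\}.$$
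By Brownian scaling, $p_0=\mathbb P(E_1)$ is a positive absolute constant.

Put $v=\eta J(u_\star)\in[s^2/2,s^2]$. By Lemma 3 and (8), $0\le\eta J(u)-v\le\epsilon s^2$ for $u\in[u_\star,2U]$. Apply (4) with $\ell$ a large multiple of $m$, and recall that $\log k\le m$. This gives $C_0\ge1$ such that
$$E_0=\{S(U)\le C_0\sqrt m\,s\}$$
has probability at least $1-p_0/4$. On $E_0$ we have $\eta US(U)\le C_0\epsilon s^2$. Integrating (3) then gives, for $u\le U$,
$$\frac{\eta J((1+\epsilon)u)}{1+\epsilon}-2C_0\epsilon s^2\le\langle M_a\rangle_u\le\frac{\eta J(u)}{1-\epsilon}+\eta\Delta_aU^2+2C_0\epsilon s^2.\tag9$$

Let $g_a=\gamma_aU/s$, and call arm $a$ *near* if $g_a\le32C_0\sqrt m$. Arms 1 and 2 are near. For a near arm, (8) gives $\eta\Delta_aU^2\le C\epsilon s^2$. Hence, on $E_0$,
$$|\langle M_a\rangle_u-v|\le C_1\epsilon s^2\le s^2/4\qquad\text{for near }a\text{ and }u\in[U/2,U].\tag{10}$$

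**Step 2: The best arm does not take over.** We claim that on $E_0\cap E_1$,
$$R(u)\ge\Delta/4\qquad\text{for all }u\le U.\tag{11}$$
By (10), $q(U)\le3s^2$. By Lemma 2 and (8), $x_1-x_2\ge W(q(u))-s$. So $x_2\le x_1$ whenever $q(u)\ge s^2/2$.

Suppose instead that $q(u)<s^2/2$. Then $x_2\le x_1+2s$. With $u'=(1+\epsilon)u$, the lower bound in (9) gives $\eta J(u')\le3s^2/8$. Hence $u'<u_\star$, and
$$s^2/8\le\eta J(u_\star)-\eta J(u')\le\eta U\xi(u').$$
By (3), $\eta Ux_1\ge s^2/8-2C_0\epsilon s^2\ge s^2/10$. By (8), this implies $x_1\ge s$.

In both cases $x_2\le3x_1$. Thus $\pi_1\le3\pi_2$, so $\pi_1\le3/4$, and (11) follows.

**Step 3: Two coordinates are rarely both small.** Put $y_a=x_a(u)/(\gamma_aU)$. We claim that for fixed $u\in[U/2,U]$, $a\ne b$ and $r\ge\epsilon$,
$$\mathbb P\big(E_0\cap\{\max(y_a,y_b)\le r\}\big)\le C\sqrt r.\tag{12}$$
We may assume $r\le1/16$. If $a$ is not near, then $\Delta_a\ge\gamma_a/2$, and on $E_0$ the bound (3) gives $x_a\ge\frac3{16}g_as-2S(U)\ge g_as/8$. The event is then empty. So we may assume that both arms are near, and that $g=g_a\ge g_b$.

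Suppose first that $g>r^{-1/2}\ge4$, which forces $a\ne1$. On the event in (12),
$$gs/16\ge x_a-x_1\ge gs/4+(M_a-M_1)(u)-\eta U/2.$$
Thus $(M_1-M_a)(u)\ge gs/8$, while $\langle M_1-M_a\rangle_u\le3s^2$ by (10). By Doob's inequality this has probability at most $192/g^2\le192r$.

Suppose next that $g\le r^{-1/2}$. On the event in (12), $|x_a-x_b|\le\sqrt r\,s$. Write $M_a-M_b$ as a time change of a Brownian motion $W'$. By (10), its quadratic variation at $u$ lies in $[q_0,q_0+4C_1\epsilon s^2]$, where $q_0=2v-2C_1\epsilon s^2\ge s^2/2$. Let $\omega$ be the maximum of $|W'-W'(q_0)|$ over this interval. The event implies
$$|W'(q_0)+(\Delta_a-\Delta_b)u|\le\sqrt r\,s+\epsilon s+\omega.$$
The variable $W'(q_0)$ has density at most $1/s$ and is independent of $\omega$. Since $\mathbb E[\omega]\le C\sqrt\epsilon\,s$ and $\epsilon\le r$, we obtain (12).

**Step 4: The clock slows down.** Define
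$$N(u)=\sum_{a\ne b}\max(y_a,y_b,\epsilon)^{-1/4}.$$
Integrating (12) gives $\mathbb E[\mathbf 1_{E_0}N(u)]\le Ck^2$. Apply Markov's inequality to the average of $\mathbf 1_{E_0}N$ over $[U/2,U]$. This gives $C_2\ge1$ and an event $E\subset E_0\cap E_1$ with $\mathbb P(E)\ge p_0/2$, on which $N(u)\le C_2k^2$ for a set of $u\in[U/2,U]$ of measure at least $U/4$.

Fix such a $u$ and order the coordinates as $y_{(1)}\le\dots\le y_{(k)}$. For $j\ge2$, the $j$ smallest coordinates form at least $j^2/2$ ordered pairs. Hence
$$\max(y_{(j)},\epsilon)\ge c_1(j/k)^8,\qquad c_1=(2C_2)^{-4}.$$
Take $\kappa<c_1$. For $j>k/m\ge1$ the right side exceeds $\epsilon$, so $y_{(j)}\ge c_1(j/k)^8$. Therefore
$$\prod_{j>k/m}y_{(j)}\ge c_1^k(k!/k^k)^8\ge c_2^k,\qquad c_2=c_1e^{-8}.$$
The product of all the $y_a$ equals $(u_\star/U)^k$. It follows that $y_{(1)}^{\lfloor k/m\rfloor}\le(u_\star/(c_2U))^k$. Since we may assume $c_2U\ge u_\star$, we get $1/y_{(1)}\ge(c_2U/u_\star)^m$.

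On $E$, (11) gives $R\ge(\Delta+R)/5=\frac15\sum_a\gamma_a\pi_a$ up to time $t(U)$. By (2),
$$\mathrm{Reg}_{t(U)}\ge\frac1{5\eta U}\int_0^U\sum_a\frac{du}{y_a}\ge\frac1{20\eta}\Big(\frac{c_2U}{u_\star}\Big)^m.$$
If $t(U)\le n$, this bounds $\mathrm{Reg}_n$ from below. If $t(U)>n$, then (11) gives $\mathrm{Reg}_n\ge n\Delta/4$. Substituting the value of $U/u_\star$ from (8) completes the proof. ∎

## 5 Discussion

**Three arms.** Lattimore (2026a) expected that his lower bound does not hold for $k=3$. Lemma 1(a) and Theorem 5 confirm this. The learning rate $c\Delta$ gives regret $O(\log(n)/\Delta)$ on every three-armed instance.

**$k$-dependence.** The same paper asked for a lower bound that is linear in $k$. For gaps $(0,\Delta,1,\dots,1)$ with $k\ge\max(4,\log(1/\Delta))$, Lemma 1(b) gives $\Gamma\ge c$. By Corollary 12, every $\eta\le1$ then incurs regret $\tilde\Omega(k/\Delta^2)$ once $n\ge k/\Delta^3$.

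**Logarithmic factors.** Our sufficient condition stops depending on the horizon once $2\log n\ge k$. A factor of order $m$ separates it from the point where Theorem 11(a) applies, provided that $\Gamma/\Delta\ge Cm^9$. Otherwise the separation is polylogarithmic in $n$. We have not optimised the exponents in Section 4.

**Continuous and discrete time.** The lower bounds and the horizon-free condition are proved only for the diffusion. All our results use the uniform initialisation and a unique optimal arm.

## A Proof of Lemma 1

Let $\varphi(y)$ be the integrand in the definition of $\Gamma$.

(a) Integrate the inequalities
$$(1+y/\Delta)^{-2}\le\varphi(y)\le(1+y/(2\Delta_k))^{-2},\qquad\varphi(y)\le(1+y/\gamma_{\lceil2k/3\rceil})^{-4/3}.$$

(b) Let $\bar\varphi(y)=\prod_a\min(1,\gamma_a/y)^{2/k}$, so that $\bar\varphi/4\le\varphi\le\bar\varphi$. Since $\min(1,z)\le z^\alpha$ for $\alpha\in[0,1]$, we have $\bar\varphi(y)\le\min(1,H/y,\gamma_k^2/y^2)$. Integrating gives the upper bound. At $y=\gamma_{\lceil k/2\rceil}$ we have $\bar\varphi(y)=H/y$. As $\varphi$ is decreasing, $\Gamma\ge y\varphi(y)\ge H/4$.

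(c) Integrate $\varphi(y)\le(2\Delta/y)^{4/k}(1+y/(2\Delta_k))^{-2+4/k}$. The result is $\frac{2k}{k-4}\Delta^{4/k}\Delta_k^{1-4/k}$. ∎

## B Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Let $\pi'_1=0$ and $\pi'_a=\pi_a/p$ for $a\ge2$. Then $\nabla V=e_1-\pi'$ and $\nabla^2V=-F(\pi')$. We have
$$(1-2p)R\le\nabla V^\top F\mu=\pi_1R-\sum_a\pi'_a\pi_a(R-\Delta_a)\le2p.\tag{13}$$
Also $\operatorname{tr}(F\,F(\pi'))\le\sum_a\pi_a\pi'_a\le p$ and $\nabla V^\top F\nabla V\le\sum_{a\ge2}\pi_a(1+\pi'_a)^2\le4p$. Hence
$$\eta(1-2p)R-\eta^2p/2\le\mathcal LV\le2\eta p,\qquad d\langle V\rangle\le4\eta^2p\,dt.$$
Since $\eta p\le R/5$, for $p\le1/4$ we get $\mathcal Le^{-V}\le e^{-V}(-\eta R/2+5\eta^2p/2)\le0$.

Similarly, $\mathcal Le^V\le e^V(2\eta+2\eta^2)p\le4\eta$. Localisation and Fatou's lemma give $\mathbb E[e^{V_\tau}]\le1+4\eta n$. The function $h=\log(1+e^V)$ is nonnegative and convex in $V$, with derivative $\pi_1$. So
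$$\mathcal Lh\ge\pi_1\mathcal LV\ge\eta R(1/2-3p).$$
Integrate up to $\tau$ and use $\mathbb E[h_\tau]\le\log(2+4\eta n)$, which follows from Jensen's inequality. ∎

*Proof of Lemma 8.* For $a\ge2$ put $q_a=w_a\pi_a/(\pi_1+w_a\pi_a)$, and let $Q=\sum_{a\ge2}q_a\le k-1$. The gradient of $\log\Phi$ is $\lambda=(-Q,q_2,\dots,q_k)$. Since $\Phi$ is convex in $\theta$,
$$\frac{\mathcal L\Phi}\Phi\le\eta\lambda^\top F\mu+\frac{\eta^2}2\Big[\lambda^\top F\lambda+\sum_{a\ge2}q_a(1-q_a)(e_a-e_1)^\top F(e_a-e_1)\Big].$$
We will use
$$(1-q_a)\pi_a=\frac{\pi_1q_a}{w_a}\le\frac{\pi_1\pi_a}{\pi_1+\pi_a}\le\pi_1p.$$

For the first term,
$$\lambda^\top F\mu=\sum_a(\lambda_a-1)\pi_a(R-\Delta_a)\le-\pi_1(1+Q)R+\pi_1Q\Delta/2.$$
Now $\pi_1Q\le\sum_aw_a\pi_a=2R/\Delta$ and $p\Delta\le R$. So $Q\Delta/2=(\pi_1+p)Q\Delta/2\le R+QR/2$, and therefore $\lambda^\top F\mu\le-\pi_1QR/2$.

Next, $\lambda^\top F\lambda=\sum_{a<b}\pi_a\pi_b(\lambda_a-\lambda_b)^2$. The pairs containing arm 1 contribute at most $4Q^2\pi_1p$. Since $(q_a-q_b)^2\le q_a(1-q_b)+q_b(1-q_a)$, the other pairs contribute at most
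$$\Big(\sum_{a\ge2}\pi_aq_a\Big)\Big(\sum_{b\ge2}\pi_b(1-q_b)\Big)\le p\,\pi_1Q.$$
Finally, $(e_a-e_1)^\top F(e_a-e_1)\le2\pi_1p+2\pi_a$, so the last sum in the bracket is at most $4Q\pi_1p$.

The bracket is thus at most $(4k+1)Q\pi_1p\le5kQ\pi_1R/\Delta$. Hence $\mathcal L\Phi\le-\eta\Phi Q\pi_1R/4$. To conclude, note that $\Phi q_a\ge w_a\pi_a/\pi_1$, so $\Phi Q\pi_1\ge2p$. ∎

## C Proof of Theorem 11(b) and (c)

**Lemma 13.** Let $\eta\le1$ and suppose that arm 1 is optimal, with ties allowed. There is a deterministic $A\le C\log(k)\log(n)$ such that $\mathbb P(\sup_{t\le n}|\theta_{t,1}|\ge A)\le1/8$.

*Proof.* Put $L=20\log n$ and $j_\star=\lceil\log_2k\rceil$. The drift of $x_1$ is at most $1/2$. So $\theta_1$ reaches $-L$ by time $n$ with probability at most $(1+n)e^{-L}\le1/16$.

For $0\le j\le j_\star$ let $f_j=\sum_a\log(1+e^{\theta_a-jL})$. Since $\sum_a\theta_a=0$, we also have
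$$f_j=\sum_ag(\theta_a)-kjL,\qquad g(z)=\log(1+e^{jL-z}).$$
Each of $|g'|$, $(g')^2$ and $g''$ is at most $e^{jL-z}$. So the absolute drift of $f_j$ is at most $2ke^{jL}/Z$, and its quadratic variation rate is at most $ke^{jL}/Z$. If $\max_a\theta_a>(j+1)L-1$, then $ke^{jL}/Z\le3n^{-19}$. By Doob's inequality, the process
$$I_j=\int\mathbf 1\{\max_a\theta_a>(j+1)L-1\}\,df_j$$
satisfies $\mathbb E\sup_{t\le n}|I_{j,t}|\le4n^{-9}$. Hence, with probability at least $15/16$, all these suprema are at most $L$. We work on this event.

Fix $j$ and $t\le n$. Let $t'\le t$ be the last time at which $\max_a\theta_a\le(j+1)L-1$. Then $f_{j,t}\le f_{j,t'}+2L$. For $j=0$ we have $f_{0,t'}\le kL$. For $j\ge1$ we have $f_{j,t'}\le f_{j-1,t'}/2$, because $(1+z)^2\le1+e^Lz$ for $0\le z\le e^{L-1}$. By induction,
$$\sup_{t\le n}f_{j,t}\le(k2^{-j}+4)L.$$
Therefore $\theta_1\le j_\star L+f_{j_\star}\le(j_\star+5)L$. Take $A=(j_\star+6)L$. ∎

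*Proof of (b).* Let $\mathbb Q$ be the law of $\theta$ when the mean vector is $\mu-\Delta e_1$, so that arms 1 and 2 are tied. Let $\tau=n\wedge\inf\{t:|\theta_{t,1}|=A\}$. By symmetry between these two arms and Lemma 13, the event
$$E=\Big\{\tau=n,\ \int_0^n\pi_{t,1}\,dt\le n/2\Big\}$$
has $\mathbb Q(E)\ge3/8$. Under $\mathbb Q$ the drift of $\theta_1$ is nonnegative. Itô's formula for $(\theta_1+A)^2$ therefore gives $\eta^2\,\mathbb E_{\mathbb Q}\int_0^\tau\pi_1p\,dt\le3A^2$.

The drifts of $\theta$ under $\mathbb P$ and $\mathbb Q$ differ by $\eta\Delta Fe_1$, and the covariance rate is $\eta^2F$. By Girsanov's theorem, the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ on paths stopped at $\tau$ is at most
$$\frac{\Delta^2}2\,\mathbb E_{\mathbb Q}\int_0^\tau\pi_1p\,dt\le\frac{3\Delta^2A^2}{2\eta^2}\le\frac1{32}.$$
By Pinsker's inequality, $\mathbb P(E)\ge1/4$. On $E$ the regret is at least $n\Delta/2$. ∎

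*Proof of (c).* Let $\tau=n\wedge\inf\{t:\theta_{t,1}=1/4\}$. Since $Z\ge k$, before $\tau$ we have $\pi_1\le e^{1/4}/k\le\min(2/3,2/k)$. If $\mathbb P(\tau=n)\ge1/2$, then $\mathbb E[\mathrm{Reg}_n]\ge n\Delta/6$.

Otherwise consider $f=\max(\theta_1,0)^3$. Before $\tau$,
$$\mathcal Lf\le\eta\pi_1R+\eta^2\pi_1p\le\frac{2\eta}k\Big(1+\frac\eta\Delta\Big)R.$$
Since $\mathbb E[f_\tau]\ge1/128$, the claim follows by integration. ∎

## D Proof of Theorem 6

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Put $h_t=\eta/Z_t\le\eta$ and $u_t=\sum_{i<t}h_i$.

**The first phase.** Write $I=\mathbf 1\{A_t=a\}$. Since $0\le e^z-1-z\le z^2$ for $|z|\le1$,
$$x_{t+1,a}-x_{t,a}=-\eta x_{t,a}IY_t+h_tY_t+r_{t,a},\qquad0\le r_{t,a}\le\eta(\eta x_{t,a}I+h_t).$$
Hence $x_{t,a}=X_t+\Delta_au_t+D_{t,a}$, where $X$ starts at one with increments $h_t(Y_t-\mu_1)$, and $D_a$ starts at zero with increments
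$$d_{t,a}=\mu_ah_t-\eta x_{t,a}IY_t+r_{t,a}.$$
Using $h_t=\eta x_{t,a}\pi_{t,a}$, we obtain
$$0\le\mathbb E_t[d_{t,a}]\le2\eta h_t,\qquad|d_{t,a}|\le2(h_t+\eta x_{t,a}I)\le4\eta x_{t,a},\qquad\mathbb E_t[d_{t,a}^2]\le16\eta x_{t,a}h_t.$$

Let $S_t=\max_a(|D_{t,a}|-\Delta_au_t/4)$. The proofs of (3) and Lemma 9 are deterministic and concern a single time. They therefore apply with $u_t$, $S_t$ and $\epsilon=1/4$.

Put $U=64u_\star\ge32$, and let $\nu$ be the first $t$ with $u_t\ge U$ or $S_t>\Delta u_\star/16$. By (3), $x_{t,a}\le2U$ for $t<\nu$. For $t\le\nu$ we have $u_t\le2U$. Comparing the left Riemann sum of the decreasing function $\xi(3u/4)$ with its integral gives
$$\sum_{i<t}x_{i,a}h_i\le\eta+\tfrac43J(2U)+\Delta_au_t^2+\Delta u_\star U/4\le C\Gamma u_\star^2+\Delta_au_t^2.$$

Let $\lambda=\kappa\Delta/(\eta\Gamma u_\star)$ with $\kappa\le1/512$. For $t<\nu$ we have $\lambda|d_{t,a}|\le1$, and so
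$$\mathbb E_t[e^{\pm\lambda d_{t,a}}]\le\exp(2\lambda\eta h_t+16\lambda^2\eta x_{t,a}h_t).$$
By the supermartingale maximal inequality, with probability at least $1-2/n$, for all $a$ and $t\le\nu$,
$$|D_{t,a}|\le\frac{2\log n}\lambda+2\eta u_t+16\lambda\eta\sum_{i<t}x_{i,a}h_i\le C\Big(\frac{\rho\log n}\kappa+\kappa\Big)\Delta u_\star+C\kappa\Delta_au_t.$$
Choose $\kappa$ small and then $c$ small. Since $\rho\log n\le c$, the display implies $S_t\le\Delta u_\star/16$ for all $t\le\nu$. So, outside an event of probability $2/n$, either $\nu>n$ or Lemma 9 gives $e^{-V_\nu}\le1/64$.

On every path, Lemma 9 also gives
$$\sum_{t<\nu}R_t\le\frac4\eta\sum_a\sum_{t<\nu}\frac{\Delta_ah_t}{\Delta u_\star+\Delta_au_t}\le\frac8\eta\sum_a\log\Big(1+\frac{128\Delta_a}\Delta\Big)\le\frac{C\Lambda}\eta.$$
Here we used $z\le2\log(1+z)$ on $[0,1]$, which applies because $h_t\le\eta\le\Delta u_\star$.

**The second phase.** Let $g=(e_{A_t}-\pi_t)Y_t$ and $G=\|g\|_\infty\le1$. Since $G\le p_t$ when $A_t=1$, we have $\mathbb E_t[G^2]\le\mathbb E_t[G]\le2p_t$. The increment
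$$\delta=V_{t+1}-V_t=\eta g_1-\log\sum_a\pi'_ae^{\eta g_a}$$
satisfies $|\delta|\le2\eta G$ and $\delta\ge\eta\nabla V^\top g-\eta^2G^2$. Since $\mathbb E_t[g]=F\mu$ and $\eta\le\Delta/8$, (13) shows that for $p_t\le1/4$,
$$\mathbb E_t[\delta]\ge\eta R_t/4,\qquad\mathbb E_t[\delta^2]\le8\eta^2R_t/\Delta,\qquad\mathbb E_t[e^{V_{t+1}}]\le e^{V_t}+8\eta.$$

Condition on a history with $\nu\le n$ and $e^{-V_\nu}\le1/64$. Let $\tau$ be the first $t\ge\nu$ with $p_t>1/4$ or $t=n+1$. With $\alpha=\Delta/(32\eta)$, the first two inequalities show that $e^{-\alpha V}$ is a supermartingale from $\nu$ to $\tau$. Hence $\tau\le n$ has probability at most $(3/64)^\alpha\le1/n$. The first and third inequalities, together with Jensen's inequality, give
$$\mathbb E\sum_{\nu\le t<\tau}R_t\le\frac4\eta\,\mathbb E[V_\tau-V_\nu]\le\frac4\eta\log(1+8\eta n).$$
The exceptional events of the two phases have total probability at most $3/n$, so they add at most $3$ to the expected regret. Summing the two phases proves the theorem. ∎
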